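\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\poly}{poly}
\allowdisplaybreaks

\title{A population annealing framework for minEmax problems and the exact exponential complexity of Wasserstein distributionally robust optimization}
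\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distributionally robust optimization leads to a minimization--expectation--maximization (minEmax) problem. Its inner maximization can be nonconcave as soon as the curvature $L$ of the loss in the data exceeds the transport multiplier $\lambda$, and general guarantees in this regime assume an oracle that solves or samples the inner problem. We determine the cost without such an oracle when the data, in $\RR^m$, have a density. We show that the robust objective then has a Lipschitz gradient, and that population annealing solves the inner problem globally at a cost polylogarithmic in the accuracy. For Gaussian-smoothed data, the resulting method finds an $\epsilon$-stationary point of the unsmoothed problem with $\widetilde O(m\epsilon^{-3})$ samples and
\[
\Big(\frac{1+L/\lambda}{2}\Big)^{m/2+o(m)}\,\widetilde O(\epsilon^{-3})
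\]
evaluations of the loss and its gradient. We prove that no algorithm improves the base of this exponential, for any ratio $L/\lambda>1$. Without a density, $\Omega(\epsilon^{-m/2})$ evaluations can be necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the minEmax problem that arises as the dual form of $2$-Wasserstein distributionally robust optimization (WDRO):
\begin{equation}\label{eq:P}
\min_{y=(\theta,\lambda)\in\cY}\Big\{g(y):=\frac{\lambda\delta^2}{2}+\EE_{x\sim\PP}\Big[\max_{z\in\RR^m}\Psi(y,z;x)\Big]\Big\},\qquad
\Psi(y,z;x):=\ell(\theta,z)-\frac\lambda2\|z-x\|^2.\tag{P}
\end{equation}
Here $\cY=\Theta\times[\lambda_0,\lambda_1]$, the set $\Theta\subseteq\RR^d$ is nonempty, closed and convex, and $0<\lambda_0\le\lambda_1$. The distribution $\PP$ on $\RR^m$ is accessed through independent samples. We write $\Phi(y;x):=\max_z\Psi(y,z;x)$ and work under two assumptions.

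\begin{assumption}\label{ass:loss}
For some open convex set $\mathcal O\supseteq\Theta$, the loss $\ell$ is continuously differentiable on $\mathcal O\times\RR^m$, and the following hold there.

$\mathrm{(i)}$ $0\le\ell\le B$.

$\mathrm{(ii)}$ $\|\nabla_z\ell\|\le G$, and $\nabla_z\ell$ is $L$-Lipschitz continuous in $z$.

$\mathrm{(iii)}$ $\|\nabla_\theta\ell\|\le G_1$, and $\nabla_\theta\ell$ is $L_1$-Lipschitz continuous in $(\theta,z)$.
\end{assumption}

No convexity in $\theta$ or concavity in $z$ is imposed. Our results are expressed through
\begin{equation}\label{eq:params}
r:=\frac{G}{\lambda_0},\qquad \beta:=\max\Big\{1,\frac{L}{\lambda_0}\Big\},\qquad N_*:=\Big(\frac{1+\beta}{2}\Big)^{m/2}.
\end{equation}
By the first-order condition, every inner maximizer lies within distance $r$ of $x$.

\begin{assumption}\label{ass:data}
The distribution $\PP$ has a Borel density $p$, and $\Gamma(r)<\infty$, where
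\[
\Gamma(t):=\int_{\RR^m}p_t(x)\,dx,\qquad p_t(x):=\sup_{\|x'-x\|\le t}p(x').
\]
\end{assumption}

Every bounded density with bounded support satisfies Assumption~\ref{ass:data}. So does every distribution that has been convolved with a Gaussian; see Lemma~\ref{lem:gauss}.

When $\lambda_0>L$, the inner problem is strongly concave, and stochastic gradient descent finds stationary points in polynomial time \citep{snd}. Large multipliers correspond to small ambiguity sets, so this condition limits the robustness that can be obtained. \citet{lkmx} dispense with concavity by applying log-mean-exp (LME) smoothing to the inner maximum and letting the temperature $\mu$ tend to zero. Two difficulties remain in their analysis. The smoothness constant grows like $1/\mu$, which leads to $\widetilde O(\epsilon^{-6})$ samples for Goldstein stationarity. Moreover, the gradient estimator they analyze for a continuous support needs exact samples from near-optimal level sets of the inner problem. The cost of producing these samples is not bounded.

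Neither difficulty can be removed for a single, worst-case $x$. Problem~\eqref{eq:P}, however, averages over $x$, and $x$ enters the inner problem as a linear tilt. The covariance of the inner Gibbs distribution is therefore a multiple of the Jacobian of an injective map that moves points by at most $r$. Such a Jacobian cannot be large on average. Its trace controls the smoothness of the outer problem, and its determinant controls the effective number of modes of the inner problem.

\subsection{Applications}\label{sec:app}
By strong duality \citep{gk}, the worst-case risk $\sup\{\EE_{\mathbb Q}\ell(\theta,\cdot):\mathcal W_2(\mathbb Q,\PP)\le\delta\}$ equals $\inf_{\lambda>0}g(\theta,\lambda)$. Thus \eqref{eq:P} is the WDRO problem whenever the optimal multipliers lie in $[\lambda_0,\lambda_1]$. The choice $\lambda_0=\lambda_1$ gives the penalized adversarial training problem of \citet{snd}, now with an arbitrary positive penalty.

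The next lemma covers noisy measurements, as well as finite training sets augmented by Gaussian noise. It is proved in Appendix~\ref{pf:gauss}.

\begin{lemma}\label{lem:gauss}
If $\PP=\PP_0*\mathcal N(0,\sigma^2I_m)$ for an arbitrary distribution $\PP_0$, then $\Gamma(t)\le\exp(t\sqrt m/\sigma)$ for all $t>0$.
\end{lemma}

For such data the relevant quantity is $\omega:=r/(\sigma\sqrt m)$, the ratio of the largest adversarial displacement to the typical norm of the noise.

\subsection{Contributions}\label{sec:contri}
\begin{enumerate}
\item \emph{The objective is smooth.} The function $g$ has a Lipschitz gradient on all of $\cY$. The same constant bounds the smoothness in $\theta$ of its LME smoothing at every temperature (Theorem~\ref{thm:smooth}). For Gaussian-smoothed data with bounded $\omega$, this constant grows at most linearly in $m$.

\item \emph{The inner problem can be solved globally.} We prove a guarantee for population annealing that requires only a one-sided curvature bound, with no mixing assumption and no decomposition into modes (Theorem~\ref{thm:anneal}). It yields an $\eta$-optimal inner solution at an expected cost of at most $N_*\sqrt{\Gamma(r)}$ evaluations, up to factors that are polynomial in $m$ and polylogarithmic in the other parameters, including $1/\eta$ (Theorem~\ref{thm:inner}).

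\item \emph{An end-to-end method.} Our population annealing projected gradient (PAPG) method finds an $\epsilon$-stationary point of \eqref{eq:P} itself. It uses $\widetilde O(\epsilon^{-3})$ samples and $\widetilde O(\epsilon^{-3})$ evaluations in every fixed data dimension, with no dependence on $d$ (Theorem~\ref{thm:outer}). For Gaussian-smoothed data, the evaluation count depends on $m$ through $N_*^{1+2\omega}\poly(m)$.

\item \emph{The rate $N_*$ is exact.} For every data distribution, every algorithm needs $\Omega(N_*)$ evaluations to reach an accuracy of order $m^{-2}$. If $\PP$ is a point mass, $\Omega(\epsilon^{-m/2})$ evaluations are needed (Theorem~\ref{thm:lower}).
\end{enumerate}

Our setting is narrower than that of \citet{lkmx}. The cost is quadratic, the support is $\RR^m$, the loss is smooth in $z$, the multiplier stays away from zero, and the data have a density. Theorem~\ref{thm:lower} shows that the last two restrictions cannot simply be dropped. We prove optimality of the exponential rate in $m$, and do not claim that the product $N_*\epsilon^{-3}$ is jointly optimal.

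\subsection{Definitions and Notations}\label{sec:def}
Norms are Euclidean, $\BB(x,t)$ is a closed ball, $\Lip$ denotes a Lipschitz constant, and $DT$ is the Jacobian of a map $T$. We identify a measure $\nu$ with its density and write $\nu(u)=\int u\,d\nu$. The symbol $\poly$ stands for a polynomial with absolute coefficients, and $\widetilde O$ hides logarithmic factors. One \emph{evaluation} returns $\ell$, $\nabla_\theta\ell$ and $\nabla_z\ell$ at one point $(\theta,z)$.

\begin{definition}[Stationarity]\label{def:stat}
Let $\cS(y):=\dist(0,\partial g(y)+\mathcal N_{\cY}(y))$, where $\partial g$ is the Clarke subdifferential and $\mathcal N_\cY$ is the normal cone. A random point $y\in\cY$ is \emph{$\epsilon$-stationary in expectation} if $\EE\,\cS(y)\le\epsilon$.
\end{definition}

Unlike Goldstein or Moreau-envelope stationarity, this notion concerns the subdifferential at the returned point itself.

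\subsection{Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} develops PAPG and its guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Related Work}\label{sec:related}
\subsection{Existing Methods for Nonconcave WDRO}
Given an approximate global maximization oracle, subgradient methods reach Moreau-envelope stationarity in $O(\epsilon^{-4})$ steps \citep{dd,jnj}. For general weakly convex functions, this order is necessary for deterministic first-order methods even without noise \citep{lp}. Entropic smoothing replaces the maximization oracle by an integration or sampling problem \citep{wgx,le,lkmx}. Among these works, \citet{lkmx} is the closest to ours and is our starting point.

In the worst case, the accuracy enters the cost of these inner problems with an exponent proportional to the dimension; see \citet{ny} for global optimization and \citet{hz} for non-log-concave sampling. First-order stationary points of general nonconvex--nonconcave minimax problems also require exponentially many queries \citep{bcch}. We know of no earlier result that identifies the exponential rate of WDRO beyond the concave regime.

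The rate $\epsilon^{-3}$ is the optimal one for stochastic optimization under mean-squared smoothness \citep{spider,acdfsw}. Our sample gradients can be discontinuous and need not have that property. We use instead a dyadic form of variance reduction, an idea taken from \citet{zxg} and \citet{afkt}.

\subsection{Smoothing Estimates and Population Annealing}
Changing variables through the gradient of a log-Laplace transform is a device of \citet{klartag}. With dimension-dependent constants, \citet{cdm} bound the average oscillation of convex subdifferentials, and \citet{cpt} bound Gibbs integrals of a duality gap. These are the nearest antecedents of Section~\ref{sec:lme}. Entropy estimates for the small-temperature limit appear in \citet{cd}. An exact exponential rate leaves no room for a factor $C^m$, and Lemma~\ref{lem:jac} loses none. The sup- and inf-convolutions that we use go back to \citet{ll}.

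Population annealing \citep{hi} is a sequential Monte Carlo sampler \citep{ddj}, related to the ``go with the winners'' scheme of \citet{av}. The martingale decomposition of its error is standard \citep{delmoral}. Existing bounds for multimodal targets typically assume a partition or mixture whose components mix rapidly \citep{schweizer,pjt,ms,lsg}. Lemma~\ref{lem:key} replaces that hypothesis by a curvature bound, using the hypercontractive inequality of \citet{nelson}.

\section{PAPG: A Population Annealing Projected Gradient Framework for Solving Problem~\eqref{eq:P}}\label{sec:method}
Section~\ref{sec:lme} studies LME smoothing on average over the data. Section~\ref{sec:alg} describes the method, and Section~\ref{sec:conv} states its guarantees.

\subsection{The LME Smoothing Function Averaged over the Data}\label{sec:lme}
With Lebesgue reference measure, the LME smoothing of $g$ is
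\[
\widetilde g(y,\mu):=\frac{\lambda\delta^2}{2}+\EE_{x\sim\PP}\Big[\mu\log\int e^{\Psi(y,z;x)/\mu}\,dz\Big].
\]
It is convenient to divide the inner objective by $\lambda$. For a bounded Lipschitz function $\phi:\RR^m\to\RR$ and $s>0$, define
\begin{gather*}
U^\phi_x(z):=\max_{z'}\big\{\phi(z')-\tfrac12\|z'-x\|^2\big\}-\phi(z)+\tfrac12\|z-x\|^2,\\
Q^\phi_{s,x}\propto e^{-U^\phi_x/s},\qquad T^\phi_s(x):=\int z\,Q^\phi_{s,x}(dz).
\end{gather*}
These are the optimality gap, the Gibbs distribution and its mean. The following lemma is the source of all our estimates on the data; see Appendix~\ref{pf:jac} for its proof.

\begin{lemma}\label{lem:jac}
Let $\PP$ have a density, let $\phi$ be bounded and $t$-Lipschitz, and let $s>0$.
\begin{enumerate}
\item[\textnormal{(a)}] $DT^\phi_s(x)=s^{-1}\Cov(Q^\phi_{s,x})$, and
\[
\EE_{x\sim\PP}\det DT_s^\phi(x)\le\Gamma(t),\qquad \EE_{x\sim\PP}\tr DT_s^\phi(x)\le em\,\Gamma(t/m).
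\]
\item[\textnormal{(b)}] The partition function satisfies
\[
\EE_{x\sim\PP}\Big[\Big((2\pi s)^{-m/2}\int e^{-U_x^\phi(z)/s}\,dz\Big)^2\Big]\le\Gamma(t).
\]
\end{enumerate}
\end{lemma}

The left side of (b) equals one when $\phi=0$. So on average, and at every temperature, no loss has more than $\sqrt{\Gamma(t)}$ times the Gibbs volume of the zero loss. Part (a) gives smoothness. Set
\[
\kappa:=em\,\Gamma(r/m),\qquad L_g:=L_1+\frac{\kappa(L_1+r)^2}{\lambda_0},\qquad G_g:=G_1+\frac{r^2}{2}.
\]

\begin{theorem}[Smoothness at every temperature]\label{thm:smooth}
Suppose Assumptions~\ref{ass:loss} and~\ref{ass:data} hold.
\begin{enumerate}
\item[\textnormal{(a)}] For all $\mu>0$ and $\lambda\ge\lambda_0$, the map $\theta\mapsto\nabla_\theta\widetilde g(\theta,\lambda,\mu)$ is $L_g$-Lipschitz on $\Theta$.
\item[\textnormal{(b)}] For every $y\in\cY$, the inner maximizer $z^*(y;x)$ is unique for almost every $x$. Let $\cG(y;x):=\nabla_y\Psi(y,z^*(y;x);x)$. Then $\|\cG\|\le G_g$, the function $g$ is differentiable with $\nabla g(y)=(0,\delta^2/2)+\EE_x\cG(y;x)$, and
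\begin{equation}\label{eq:meanlip}
\EE_{x\sim\PP}\|\cG(y;x)-\cG(y';x)\|\le L_g\|y-y'\|\qquad\text{for all }y,y'\in\cY.
\end{equation}
\item[\textnormal{(c)}] For $y\in\cY$ and $\eta>0$, there is a function $D$ with $\EE_xD(x)\le3m\sqrt{\kappa\eta/\lambda_0}$ such that, for almost every $x$, each $z$ with $\Psi(y,z;x)\ge\Phi(y;x)-\eta$ satisfies $\|z-z^*(y;x)\|\le D(x)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:smooth}. \citet[Appendix~A]{lkmx} show by example that an accurate inner value need not give an accurate outer gradient. By part (c), it does so on average in our setting.

\subsection{The PAPG Method}\label{sec:alg}
Fix $y=(\theta,\lambda)\in\cY$ and $x\in\RR^m$. We first split off a strongly concave part of the inner problem. This step produces the denominator $2$ in $N_*$. Let
\[
\bar L:=\max\{L,\lambda\},\qquad t_0:=\frac{m}{(m+1)\bar L},\qquad \lambda':=\frac1{1/\lambda-t_0},\qquad c:=\lambda'+\frac{1}{t_0+1/\bar L},
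\]
and define
\begin{equation}\label{eq:F}
f(w):=\max_z\Big\{\ell(\theta,z)-\frac{\|z-w\|^2}{2t_0}\Big\},\qquad F(w):=f(w)-\frac{\lambda'}2\|w-x\|^2,\qquad F^*:=\max_wF(w).
\end{equation}
Also put
\[
r_*:=r\Big(1-\frac{m}{(m+1)\beta}\Big)\le r,\qquad \Lambda:=N_*\sqrt{\Gamma(r_*)}.
\]
The next lemma is proved in Appendix~\ref{pf:split}.

\begin{lemma}\label{lem:split}
Under Assumption~\ref{ass:loss}, the following hold.
\begin{enumerate}
\item[\textnormal{(a)}] $0\le f\le B$, the function $f/\lambda'$ is $r_*$-Lipschitz, $F+\frac c2\|\cdot\|^2$ is convex, and $(c/\lambda')^m\le2N_*^2$.
\item[\textnormal{(b)}] $F^*=\Phi(y;x)$. For any $w$ and $\varepsilon\in(0,B]$, gradient ascent in \eqref{eq:F} uses $O(m\log(2B/\varepsilon))$ evaluations to produce a number $\widetilde F(w)\in[F(w)-\varepsilon,F(w)]$ and a point $\widetilde z(w)$ with $\Psi(y,\widetilde z(w);x)\ge\widetilde F(w)$.
\end{enumerate}
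\end{lemma}

We maximize $F$ by lowering the temperature slowly. Set
\[
\tau:=\frac1{4m^2},\qquad \varsigma:=\frac{4\tau}{1+2\tau},\qquad b_j:=\frac{(1+\tau)^j}{B}\quad(j\ge0).
\]
For $j\ge1$, let $\mathsf K_j$ be the Metropolis kernel that proposes $w'\sim\mathcal N(w,\frac{\varsigma}{cb_{j-1}}I)$ and accepts with probability $\min\{1,e^{b_j(F(w')-F(w))}\}$. Let $\mathsf P_j$ consist of $49\tau^{-2}$ steps of the lazy kernel $\frac12(I+\mathsf K_j)$. Algorithm~\ref{alg:anneal} returns a candidate maximizer together with an upper confidence bound on $F^*$.

\begin{algorithm}[t]
\caption{Population annealing with size parameter $M\ge1$ and accuracy $\eta$}\label{alg:anneal}
\begin{algorithmic}[1]
\State Let $J\ge0$ be minimal with $b_J\eta\ge m+\log(4M)$. Set $N=\lceil110M(J+1)\rceil$ and $A_0=e(c/\lambda')^{m/2}$.
\State Draw $w_0^1,\dots,w_0^N$ independently from the density proportional to $e^{b_0F}$, by proposing $w\sim\mathcal N(x,\frac{B}{\lambda'}I)$ and accepting with probability $e^{f(w)/B-1}$.
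\For{$j=1,\dots,J$}
\State Set $W^i=(1+\tau)^{m/2}e^{(b_j-b_{j-1})F(w_{j-1}^i)}$ and $A_j=A_{j-1}\cdot\frac1N\sum_iW^i$.
\State Draw $w_j^1,\dots,w_j^N$ independently from $\sum_iW^i\,\mathsf P_j(w_{j-1}^i,\cdot)\big/\sum_iW^i$.
\EndFor
\State Return the particle $\widehat w$ of generation $J$ with the largest value of $F$, and
\[
\overline F=\max\Big\{\max_{0\le j\le J}b_j^{-1}\log(A_j/M),\ b_J^{-1}\log(4A_J)\Big\}.
\]
\end{algorithmic}
\end{algorithm}

The right size $M$ depends on $x$, so we find it by doubling. The \emph{inner solver} with accuracy $\eta$ and failure probability $\zeta$ proceeds in rounds $M=2,4,8,\dots$ as follows.
\begin{enumerate}
\item Run Algorithm~\ref{alg:anneal} with accuracy $\eta/4$ independently $R$ times, where $R$ is the least odd integer with $R\ge8\log(M^2/\zeta)$. In these runs, compute $f$ and $F$ by Lemma~\ref{lem:split}(b) with $\varepsilon=\tau^2/(1000\,b_JN(J+1))$.
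\item Let $\widehat z$ be the point with the largest value of $\Psi(y,\cdot;x)$ among the $R$ points $\widetilde z(\widehat w)$. If the median of the $R$ bounds $\overline F$ is at most $\Psi(y,\widehat z;x)+3\eta/4$, return $\widehat z$.
\end{enumerate}
The resulting gradient estimate is $\widehat\cG(y;x):=\nabla_y\Psi(y,\Proj_{\BB(x,r)}(\widehat z);x)$.

For the outer loop, let $k^-$ be the integer obtained from $k\ge1$ by clearing its lowest nonzero binary digit. Algorithm~\ref{alg:papg} estimates the gradient at iterate $k$ by correcting the estimate at iterate $k^-$.

\begin{algorithm}[t]
\caption{The population annealing projected gradient (PAPG) method}\label{alg:papg}
\begin{algorithmic}[1]
\State Choose $y_0\in\Theta\times\{\lambda_0\}$, a step length $\alpha$, batch sizes $n_0,n$, and $K=2^q$.
\For{$k=0,\dots,K-1$}
\State If $k=0$, let $v_0$ be $(0,\delta^2/2)$ plus the average of $\widehat\cG(y_0;x)$ over $n_0$ fresh samples.
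\State If $k\ge1$, let $v_k$ be $v_{k^-}$ plus the average of $\widehat\cG(y_k;x)-\widehat\cG(y_{k^-};x)$ over $n(k-k^-)$ fresh samples.
\State Set $\bar y_k=\Proj_\cY(y_k-v_k/L_g)$, $d_k=\bar y_k-y_k$, and $y_{k+1}=y_k+\min\{1,\alpha/\|d_k\|\}\,d_k$.
\EndFor
\State Return $\bar y_k$ for a uniformly random $k\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Results}\label{sec:conv}
Let $U:=F^*-F\ge0$, and normalize the Gibbs measures as
\[
\nu_j:=\Big(\frac{cb_j}{2\pi}\Big)^{m/2}e^{-b_jU},\qquad Z_j:=\nu_j(1).
\]
A single optimal well with the largest permitted curvature $c$ has mass one. Thus $Z_j$ is an effective number of modes at temperature $1/b_j$. The next lemma, proved in Appendix~\ref{pf:key}, is the main step of the analysis.

\begin{lemma}\label{lem:key}
Suppose $F+\frac c2\|\cdot\|^2$ is convex. Let $j\ge1$, and let $u\ge0$ be a bounded function with $\nu_j(u)=1$ and $\nu_j(u^2)\le e$. Then $u^-:=(\nu_j/\nu_{j-1})\,\mathsf P_ju$ is bounded and nonnegative, and
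\[
\nu_{j-1}(u^-)=1,\qquad\nu_{j-1}\big((u^-)^2\big)\le e.
\]
\end{lemma}

Informally, the ancestors of the particles that end near the optimum never concentrate on much less than one mode. No particle has to cross a barrier for this to hold. A population proportional to the effective number of modes is therefore enough.

\begin{theorem}[Annealing without a mixing assumption]\label{thm:anneal}
Let $F=f-\frac{\lambda'}2\|\cdot-x\|^2$ be any function such that $0\le f\le B$ and $F+\frac c2\|\cdot\|^2$ is convex. Run Algorithm~\ref{alg:anneal} with exact values of $F$.
\begin{enumerate}
\item[\textnormal{(a)}] For every $M\ge1$, we have $\overline F\ge F^*$ with probability at least $0.9$.
\item[\textnormal{(b)}] If $M\ge30\sum_{j=0}^JZ_j$, then with probability at least $0.8$ both $\overline F\le F^*+\eta$ and $F(\widehat w)\ge F^*-\eta$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:jac}(b) bounds $Z_j$ on average, uniformly in $j$. This gives the cost of the inner solver.

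\begin{theorem}[Global inner maximization]\label{thm:inner}
Suppose Assumptions~\ref{ass:loss} and~\ref{ass:data} hold. Fix $y\in\cY$, $\eta\in(0,B]$ and $\zeta\in(0,1/2]$, and draw $x\sim\PP$. With probability at least $1-\zeta$, the inner solver returns $\widehat z$ with $\Psi(y,\widehat z;x)\ge\Phi(y;x)-\eta$. Its expected number of evaluations is at most
\[
\Lambda\cdot\poly\Big(m,\log\frac{\Lambda B}{\eta\zeta}\Big).
\]
\end{theorem}

These two theorems are proved in Appendices~\ref{pf:anneal} and~\ref{pf:inner}. We can now state the main upper bound, whose proof is in Appendix~\ref{pf:outer}.

\begin{theorem}[End-to-end complexity]\label{thm:outer}
Suppose Assumptions~\ref{ass:loss} and~\ref{ass:data} hold, and let $0<\epsilon\le G_g$. Let $q\ge0$ be the least integer with $2^q\ge16L_gB/\epsilon^2$, put $\epsilon':=\epsilon/(80(q+1))$, and choose
\begin{gather*}
\alpha=\frac{\epsilon}{L_g},\qquad n=\Big\lceil\frac{3200(q+1)G_g}{\epsilon}\Big\rceil,\qquad n_0=\Big\lceil\frac{nG_g}{\epsilon}\Big\rceil,\\
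\eta=\min\Big\{B,\frac{\lambda_0\epsilon'^2}{36m^2\kappa(L_1+r)^2}\Big\},\qquad\zeta=\frac{\epsilon'}{4G_g}.
\end{gather*}
Then PAPG returns an $\epsilon$-stationary point of \eqref{eq:P} in expectation. It draws
\[
S=O\Big((q+1)\frac{G_g^2}{\epsilon^2}+q^2\,\frac{G_gL_gB}{\epsilon^3}\Big)
\]
samples, and its expected number of evaluations is at most $S\Lambda\cdot\poly\big(m,\log\frac{\Lambda B}{\eta\zeta}\big)$.
\end{theorem}

\begin{corollary}\label{cor:gauss}
Let $\PP=\PP_0*\mathcal N(0,\sigma^2I_m)$ and $\omega=r/(\sigma\sqrt m)$. Then $\kappa\le e^{1+\omega}m$ and $\Lambda\le e^{\omega/2}N_*^{1+2\omega}$. Hence, if $\omega$, $1/\lambda_0$ and the constants of Assumption~\ref{ass:loss} are bounded, PAPG uses $\widetilde O(m\epsilon^{-3})$ samples and
\[
O\big(N_*^{1+2\omega}\,\epsilon^{-3}\poly(m,\log(1/\epsilon))\big)
\]
evaluations in expectation.
\end{corollary}

\begin{remark}[Computation]
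The bound does not rely on unlimited computation between evaluations. Apart from projections onto $\cY$, the method performs only vector arithmetic, Gaussian sampling and multinomial resampling. The inner solver needs no knowledge of $p$ or $\Gamma$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
The following bounds apply to all randomized adaptive algorithms, including those that know $\PP$ exactly. They are proved in Appendix~\ref{pf:lower}.

\begin{theorem}\label{thm:lower}
Let $G>0$, $L>\lambda=\lambda_0=\lambda_1$, $\Theta=[-1,1]$, $B=G_1=G^2/\lambda$ and $L_1=G$. Fix $\PP$, and suppose that an algorithm returns an $\epsilon$-stationary point in expectation for every loss satisfying Assumption~\ref{ass:loss}.
\begin{enumerate}
\item[\textnormal{(a)}] If $\PP$ is arbitrary and $\epsilon\le G^2/(200L(m+1)^2)$, then for some such loss the algorithm makes at least $N_*/1000$ evaluations in expectation.
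\item[\textnormal{(b)}] If $\PP$ is a point mass and $\epsilon\le G^2/(64L)$, then for some such loss it makes at least
\[
\frac1{1000}\Big(\frac{(L-\lambda)r^2}{256\,\epsilon}\Big)^{m/2}
\]
evaluations in expectation.
\end{enumerate}
\end{theorem}

For fixed $\sigma$, the ratio $\omega$ tends to zero as $m$ grows. Corollary~\ref{cor:gauss} and Theorem~\ref{thm:lower}(a) therefore give the following at once.

\begin{corollary}[Exact exponential complexity]\label{cor:exact}
Fix $\sigma>0$ and the constants of Theorem~\ref{thm:lower}. For each $m$, let $\PP$ be any distribution on $\RR^m$ convolved with $\mathcal N(0,\sigma^2I_m)$. Let $\epsilon_m\le G^2/(200L(m+1)^2)$ satisfy $\log(1/\epsilon_m)=o(m)$. If $\mathcal C_m$ is the optimal worst-case expected number of evaluations needed to find an $\epsilon_m$-stationary point in expectation, then
\[
\lim_{m\to\infty}\frac{\log\mathcal C_m}{m}=\frac12\log\frac{1+L/\lambda}{2}.
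\]
\end{corollary}

\begin{remark}[The polynomial regime]
Both bounds are nonasymptotic, so $L/\lambda$ may vary with $m$. For bounded $\omega$ and inverse-polynomial accuracies in the range of Theorem~\ref{thm:lower}(a), polynomially many evaluations suffice if and only if $L/\lambda\le1+O(\log m/m)$. The concavity condition of \citet{snd} can be relaxed by this much and no more.
\end{remark}

\section{Conclusion}\label{sec:concl}
When the data have a density satisfying Assumption~\ref{ass:data}, the expectation in \eqref{eq:P} smooths the outer objective. It also bounds the effective number of inner modes uniformly over all temperatures. Stationary points of nonconvex--nonconcave WDRO can then be found with $\widetilde O(\epsilon^{-3})$ evaluations in any fixed data dimension, without an inner oracle. For Gaussian-smoothed data, nonconcavity costs asymptotically a factor of exactly $\sqrt{(1+L/\lambda)/2}$ per data dimension.

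The polynomial factors in our bounds are large, and we have not tested the method numerically. Other transport costs, constrained supports, and the exact rate when $\omega$ does not vanish remain open.

\begin{thebibliography}{99}\small
\bibitem[Aldous and Vazirani(1994)]{av} D.~Aldous and U.~Vazirani. ``Go with the winners'' algorithms. In \emph{FOCS}, 1994.
\bibitem[Arjevani et~al.(2023)]{acdfsw} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem[Asi et~al.(2021)]{afkt} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. In \emph{ICML}, 2021.
\bibitem[Bernasconi et~al.(2026)]{bcch} M.~Bernasconi, M.~Castiglioni, A.~Celli, and A.~Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
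\bibitem[Carlier et~al.(2023)]{cpt} G.~Carlier, P.~Pegon, and L.~Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calculus of Variations and Partial Differential Equations}, 2023.
\bibitem[Carlier et~al.(2024)]{cdm} G.~Carlier, A.~Delalande, and Q.~M\'erigot. Quantitative stability of the pushforward operation by an optimal transport map. \emph{Foundations of Computational Mathematics}, 2024.
\bibitem[Chaintron and Daudin(2025)]{cd} L.-P.~Chaintron and S.~Daudin. Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton--Jacobi equations. Preprint, 2025.
\bibitem[Davis and Drusvyatskiy(2019)]{dd} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 2019.
\bibitem[Del~Moral(2004)]{delmoral} P.~Del~Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem[Del~Moral et~al.(2006)]{ddj} P.~Del~Moral, A.~Doucet, and A.~Jasra. Sequential Monte Carlo samplers. \emph{Journal of the Royal Statistical Society B}, 2006.
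\bibitem[Fang et~al.(2018)]{spider} C.~Fang, C.~J.~Li, Z.~Lin, and T.~Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem[Gao and Kleywegt(2023)]{gk} R.~Gao and A.~Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Mathematics of Operations Research}, 2023.
\bibitem[He and Zhang(2025)]{hz} Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. In \emph{COLT}, 2025.
\bibitem[Hukushima and Iba(2003)]{hi} K.~Hukushima and Y.~Iba. Population annealing and its application to a spin glass. \emph{AIP Conference Proceedings}, 2003.
\bibitem[Jin et~al.(2020)]{jnj} C.~Jin, P.~Netrapalli, and M.~Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In \emph{ICML}, 2020.
\bibitem[Klartag(2006)]{klartag} B.~Klartag. On convex perturbations with a bounded isotropic constant. \emph{Geometric and Functional Analysis}, 2006.
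\bibitem[Lasry and Lions(1986)]{ll} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 1986.
\bibitem[Le(2025)]{le} T.~Le. Entropic smoothing and gradient approximation for Wasserstein distributionally robust optimization. arXiv:2506.04948, 2025.
\bibitem[Lee and Santana-Gijzen(2024)]{lsg} H.~Lee and M.~Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. Preprint, 2024.
\bibitem[Li and Pan(2026)]{lp} J.~Li and S.~Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
\bibitem[Liu et~al.(2025)]{lkmx} W.~Liu, M.~Khan, G.~Mancino-Ball, and Y.~Xu. A stochastic smoothing framework for nonconvex-nonconcave minEmax problems with applications to Wasserstein distributionally robust optimization. arXiv:2502.17602, 2025.
\bibitem[Mathews and Schmidler(2024)]{ms} J.~Mathews and S.~Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. \emph{Annals of Applied Probability}, 2024.
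\bibitem[Nelson(1973)]{nelson} E.~Nelson. The free Markoff field. \emph{Journal of Functional Analysis}, 1973.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Paulin et~al.(2019)]{pjt} D.~Paulin, A.~Jasra, and A.~Thiery. Error bounds for sequential Monte Carlo samplers for multimodal distributions. \emph{Bernoulli}, 2019.
\bibitem[Schweizer(2012)]{schweizer} N.~Schweizer. Non-asymptotic error bounds for sequential MCMC methods in multimodal settings. Preprint, 2012.
\bibitem[Sinha et~al.(2018)]{snd} A.~Sinha, H.~Namkoong, and J.~Duchi. Certifying some distributional robustness with principled adversarial training. In \emph{ICLR}, 2018.
\bibitem[Wang et~al.(2021)]{wgx} J.~Wang, R.~Gao, and Y.~Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926, 2021.
\bibitem[Zhou et~al.(2020)]{zxg} D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{Journal of Machine Learning Research}, 2020.
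\end{thebibliography}

\appendix
\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{pf:gauss}
The supremum of a mixture is at most the mixture of the suprema. It therefore suffices to treat $\PP=\mathcal N(0,\sigma^2I)$, for which
\[
p_t(x)=(2\pi\sigma^2)^{-m/2}\exp\big(-(\|x\|-t)_+^2/(2\sigma^2)\big).
\]
For $a>0$, Young's inequality gives $(\|x\|-t)_+^2\ge\|x\|^2/(1+a)-t^2/a$. Hence
\[
\Gamma(t)\le(1+a)^{m/2}e^{t^2/(2a\sigma^2)}\le\exp\Big(\frac{ma}2+\frac{t^2}{2a\sigma^2}\Big).
\]
Take $a=t/(\sigma\sqrt m)$.\qed

\subsection{Proof of Lemma~\ref{lem:jac}}\label{pf:jac}
We drop the superscript $\phi$. Since $\phi$ is bounded, the Gibbs densities have Gaussian tails, which justifies differentiation under the integral sign.

(a) The density of $Q_{s,x}$ is proportional to $\exp\big((\langle x,z\rangle+\phi(z)-\|z\|^2/2)/s\big)$. Hence $DT_s(x)=s^{-1}\Cov(Q_{s,x})$, which is positive definite. Integration by parts gives $T_s(x)-x=Q_{s,x}(\nabla\phi)$, so $\|T_s(x)-x\|\le t$.

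For $a\in(0,1]$, let $S(x):=(1-a)x+aT_s(x)$. This map has a positive definite Jacobian, so it is injective. It moves points by at most $at$, so $p(x)\le p_{at}(S(x))$. Changing variables,
\[
\EE_x\det DS(x)\le\int p_{at}(S(x))\det DS(x)\,dx\le\Gamma(at).
\]
The case $a=1$ is the first bound. For $a=1/m$, expand $\det DS$ in the eigenvalues of $DT_s$ and keep only the linear terms:
\[
\det DS\ge\frac1m\Big(1-\frac1m\Big)^{m-1}\tr DT_s\ge\frac{\tr DT_s}{em}.
\]
This gives the second bound.

(b) Fix $x$ and let $\mathcal A(s):=s\log\int e^{-U_x/s}$. The function $U_x$ is continuous, has minimum zero and grows quadratically, so $\mathcal A(s)\to0$ as $s\downarrow0$. The derivative
\[
\mathcal A'(s)=\log\int e^{-U_x/s}+Q_{s,x}(U_x)/s
\]
is the differential entropy of $Q_{s,x}$. A Gaussian maximizes entropy for a given covariance, and so by (a),
\[
\mathcal A'(s)\le\frac m2\log(2\pi es)+\frac12\log\det DT_s(x).
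\]
We integrate over $(0,s)$, use $\int_0^s\log(2\pi es')\,ds'=s\log(2\pi s)$, and apply Jensen's inequality to the last term. The result is
\[
\Big((2\pi s)^{-m/2}\int e^{-U_x/s}\Big)^2\le\frac1s\int_0^s\det DT_{s'}(x)\,ds'.
\]
Take expectations and apply (a).\qed

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{pf:smooth}
Let $\phi_0,\phi_1$ be bounded and $r$-Lipschitz, and let $\phi_a=(1-a)\phi_0+a\phi_1$. For a Lipschitz vector-valued map $\psi$ and a probability measure $Q$, we have $Q(\|\psi-Q(\psi)\|^2)\le\Lip(\psi)^2\tr\Cov(Q)$. By the Cauchy--Schwarz inequality,
\[
\Big\|\frac{d}{da}Q_{s,x}^{\phi_a}(\psi)\Big\|=\frac1s\big\|\Cov_{Q_{s,x}^{\phi_a}}(\psi,\phi_1-\phi_0)\big\|\le\Lip(\psi)\Lip(\phi_1-\phi_0)\tr DT_s^{\phi_a}(x).
\]
Integrating over $a\in[0,1]$ and using Lemma~\ref{lem:jac}(a), we obtain
\begin{equation}\label{eq:stab}
\EE_x\big\|Q^{\phi_1}_{s,x}(\psi)-Q^{\phi_0}_{s,x}(\psi)\big\|\le\kappa\Lip(\psi)\Lip(\phi_1-\phi_0).
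\end{equation}
Translating $\PP$ does not change $\Gamma$. Integrating $DT_s^{\phi_0}$ along a segment therefore also gives
\begin{equation}\label{eq:shift}
\EE_x\|T^{\phi_0}_s(x+\xi)-T_s^{\phi_0}(x)\|\le\kappa\|\xi\|\qquad(\xi\in\RR^m).
\end{equation}
For $y\in\cY$, put $\phi_y:=\ell(\theta,\cdot)/\lambda$, which is $r$-Lipschitz. Integrating $\nabla_\theta\ell$ along $[\theta,\theta']$ shows that $\ell(\theta,\cdot)-\ell(\theta',\cdot)$ is $L_1\|\theta-\theta'\|$-Lipschitz. Thus
\begin{equation}\label{eq:philip}
\Lip(\phi_y-\phi_{y'})\le\frac{L_1\|\theta-\theta'\|+r|\lambda-\lambda'|}{\lambda_0}\le\frac{L_1+r}{\lambda_0}\|y-y'\|.
\end{equation}

(a) We have $\nabla_\theta\widetilde g(y,\mu)=\EE_xQ^{\phi_y}_{\mu/\lambda,x}(\nabla_\theta\ell(\theta,\cdot))$. Replacing $\theta$ by $\theta'$ in the integrand changes this by at most $L_1\|\theta-\theta'\|$. By \eqref{eq:stab} and \eqref{eq:philip}, replacing it in the measure changes it by at most $\kappa L_1^2\|\theta-\theta'\|/\lambda_0$.

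(b) Each inner maximizer is a subgradient at $x$ of the finite convex function
\[
x\mapsto\max_z\{\langle x,z\rangle+\phi_y(z)-\|z\|^2/2\}.
\]
So the maximizer is unique for Lebesgue-almost every $x$. For such $x$, Danskin's theorem shows that $\Phi(\cdot;x)$ is differentiable at $y$ with gradient $\cG(y;x)$. The functions $\Phi(\cdot;x)$ are Lipschitz near $y$, uniformly in $x$, and dominated convergence gives the formula for $\nabla g$. Since $g+\frac{L_1}{2}\|\cdot\|^2$ is convex, we also have $\partial g(y)=\{\nabla g(y)\}$.

At a point of uniqueness, $Q^{\phi_y}_{s,x}$ concentrates at $z^*(y;x)$ as $s\downarrow0$, and $T_s^{\phi_y}(x)\to z^*(y;x)$. Taking $\psi(z)=z$ in \eqref{eq:stab} and using Fatou's lemma,
\[
\EE_x\|z^*(y;x)-z^*(y';x)\|\le\frac{\kappa(L_1+r)}{\lambda_0}\|y-y'\|.
\]
For $z\in\BB(x,r)$, the vector $\nabla_y\Psi=(\nabla_\theta\ell(\theta,z),-\frac12\|z-x\|^2)$ has norm at most $G_g$. It is $L_1$-Lipschitz in $y$ and $(L_1+r)$-Lipschitz in $z$. This proves \eqref{eq:meanlip}.

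(c) Write $z^*(x)=z^*(y;x)$, and let $z$ be $\eta$-optimal at $x$. Add the inequalities
\[
\Psi(y,z;x)\ge\Psi(y,z^*(x+\xi);x)-\eta,\qquad\Psi(y,z^*(x+\xi);x+\xi)\ge\Psi(y,z;x+\xi).
\]
This gives $\lambda\langle\xi,z-z^*(x+\xi)\rangle\le\eta$. Apply it with $\xi=\pm ae_i$, where $a>0$ and the $e_i$ are the coordinate vectors. Summing over $i$,
\[
\|z-z^*(x)\|\le D(x):=\frac{m\eta}{\lambda_0a}+\sum_{i=1}^m\sum_{\pm}\|z^*(x\pm ae_i)-z^*(x)\|.
\]
Letting $s\downarrow0$ in \eqref{eq:shift} gives $\EE_xD\le m\eta/(\lambda_0a)+2m\kappa a$. Take $a=\sqrt{\eta/(\kappa\lambda_0)}$.\qed

\subsection{Proof of Lemma~\ref{lem:split}}\label{pf:split}
We use the identity
\begin{equation}\label{eq:semigroup}
\min_w\Big\{\frac{\|z-w\|^2}{2t_1}+\frac{\|w-x\|^2}{2t_2}\Big\}=\frac{\|z-x\|^2}{2(t_1+t_2)}\qquad(t_1,t_2>0).
\end{equation}

(a) Writing $f(w)=\max_\xi\{\ell(\theta,w+\xi)-\|\xi\|^2/(2t_0)\}$ shows that $0\le f\le B$ and that $f$ is $G$-Lipschitz. Since $\bar L/\lambda\le\beta$, we have $G/\lambda'=(G/\lambda)(1-\lambda t_0)\le r_*$.

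The function $\ell(\theta,\cdot)$ is the supremum of its supporting paraboloids, each of the form $C-\frac{\bar L}2\|\cdot-z_0\|^2$. By \eqref{eq:semigroup}, $f$ is a supremum of functions $C-\|\cdot-z_0\|^2/(2(t_0+1/\bar L))$. Hence $F+\frac c2\|\cdot\|^2$ is a supremum of affine functions. Finally,
\[
\frac c{\lambda'}=\frac{1+\bar L/\lambda}{1+\bar Lt_0}\le\frac{1+\beta}2\Big(1+\frac1{2m+1}\Big),
\]
so $(c/\lambda')^m\le\sqrt e\,N_*^2$.

(b) The equality $F^*=\Phi(y;x)$ follows from \eqref{eq:semigroup} with $t_1=t_0$ and $t_2=1/\lambda'$. The problem defining $f(w)$ is strongly concave, with condition number at most $(1/t_0+\bar L)/(1/t_0-\bar L)=2m+1$. Its gap at $z=w$ is at most $B$. Gradient ascent from $w$ therefore reaches an $\varepsilon$-optimal point $\widetilde z$ in $O(m\log(2B/\varepsilon))$ steps. Put
\[
\widetilde F(w):=\ell(\theta,\widetilde z)-\frac{\|\widetilde z-w\|^2}{2t_0}-\frac{\lambda'}2\|w-x\|^2.
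\]
By \eqref{eq:semigroup}, this is at most $\Psi(y,\widetilde z;x)$.\qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{pf:key}
We use Nelson's inequality in the following form \citep{nelson}. Let $(X,X')$ be jointly Gaussian and centered in $\RR^m\times\RR^m$, with $\Cov(X)=\Cov(X')=\sigma_0^2I$ and $\Cov(X,X')=\varrho\sigma_0^2I$ for some $\varrho\in(0,1)$. Then every measurable $\psi\ge0$ satisfies
\begin{equation}\label{eq:nelson}
\EE[\psi(X)\psi(X')]\le\big(\EE\,\psi(X)^{1+\varrho}\big)^{2/(1+\varrho)}.
\end{equation}

Multiply the variable $w$ by $\sqrt{cb_{j-1}}$ and the function $U$ by $b_{j-1}$. After this rescaling, $U-\frac12\|\cdot\|^2$ is concave, the proposal increment has the density $\gamma$ of $\mathcal N(0,\varsigma I)$, and
\[
\nu_{j-1}=(2\pi)^{-m/2}e^{-U},\qquad\nu_j=(b/2\pi)^{m/2}e^{-bU},\qquad b:=1+\tau.
\]
Double integrals below are taken against $\gamma(w'-w)\,dw\,dw'$, and a prime denotes evaluation at $w'$.

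\paragraph{Step 1: the Metropolis steps.}
Let $v:=\mathsf P_ju$. The kernel $\mathsf K_j$ is reversible with respect to $\nu_j$, so $\nu_j(v)=1$ and $\nu_j(v^2)\le e$. In particular $\nu_{j-1}(u^-)=1$. The function $u^-$ is bounded because $\nu_j/\nu_{j-1}\le b^{m/2}$.

The lazy kernel has spectrum in $[0,1]$, and $2(1-\xi)\xi^{2k}\le1/k$ for $\xi\in[0,1]$. With $k=49\tau^{-2}$, the spectral theorem gives
\begin{equation}\label{eq:dirichlet}
\mathcal E:=\frac12\iint(v-v')^2\min\{\nu_j,\nu_j'\}=\nu_j\big(v\,(I-\mathsf K_j)v\big)\le\frac{e\tau^2}{49}.
\end{equation}
Set
\[
a:=\tfrac12+\tau,\qquad h:=\frac{\nu_j}{\sqrt{\nu_{j-1}}}=(2\pi)^{-m/4}b^{m/2}e^{-aU},\qquad\chi:=vh.
\]
We must show that $\int\chi^2=\nu_{j-1}((u^-)^2)$ is at most $e$. Note that $a\varsigma=2\tau$ and $h^2\le b^{m/2}\nu_j$. Define
\begin{equation}\label{eq:D}
\mathcal D:=\frac12\iint(\chi-\chi')^2=\int\chi^2-\iint\chi\chi',\qquad\text{so that}\quad\mathcal D\le\int\chi^2\le e\,b^{m/2}.
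\end{equation}

\paragraph{Step 2: the curvature bound controls $\mathcal D$.}
Let
\[
\vartheta(w,w'):=\frac{h-h'}{h+h'}=\tanh\big(\tfrac a2(U'-U)\big).
\]
Since $1-\vartheta=2h'/(h+h')$ and $1+\vartheta=2h/(h+h')$, we have the identity
\[
(\chi-\chi')^2=\vartheta\,(\chi^2-\chi'^2)+\frac{2hh'}{h+h'}(\chi-\chi')(v-v').
\]
We integrate it, using that $\vartheta$ is antisymmetric and that $2hh'/(h+h')\le2\min\{h,h'\}$. By the Cauchy--Schwarz inequality,
\[
\mathcal D\le\iint\vartheta\chi^2+2\sqrt{\mathcal D\,b^{m/2}\mathcal E}.
\]
The function $\tanh$ is odd, increasing and $1$-Lipschitz, so $\tanh\xi_1+\tanh\xi_2\le(\xi_1+\xi_2)_+$. Also $U(w+\xi)+U(w-\xi)-2U(w)\le\|\xi\|^2$. Therefore
\[
\vartheta(w,w+\xi)+\vartheta(w,w-\xi)\le\frac a2\|\xi\|^2,\qquad\int\vartheta(w,w+\xi)\gamma(\xi)\,d\xi\le\frac{a\varsigma m}4=\frac{\tau m}2.
\]
Together with \eqref{eq:dirichlet} and \eqref{eq:D}, this yields
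\begin{equation}\label{eq:step2}
\mathcal D\le\frac{\tau m}2\int\chi^2+\frac{2e\tau}7\,b^{m/2}.
\end{equation}

\paragraph{Step 3: hypercontractivity controls $\iint\chi\chi'$.}
Let $\varrho:=1/(1+2\tau)$, so that $a(1+\varrho)=b$. Consider the measure
\[
e^{-a\|w\|^2/2}e^{-a\|w'\|^2/2}\gamma(w'-w)\,dw\,dw'.
\]
In each coordinate, its precision matrix has diagonal entries $a+1/\varsigma$ and off-diagonal entries $-1/\varsigma$. It is therefore $(2\pi\varrho/b)^{m/2}$ times the law of a Gaussian pair with variance $\sigma_0^2=1/b$ and correlation $\varrho$. Apply \eqref{eq:nelson} to $\psi(w)=\chi(w)e^{a\|w\|^2/2}$:
\[
\iint\chi\chi'\le\Big(\frac{2\pi\varrho}b\Big)^{m/2}\Big[\Big(\frac b{2\pi}\Big)^{m/2}\int\chi^{1+\varrho}\Big]^{2/(1+\varrho)}=(\varrho b)^{m/2}\,\nu_j(v^{1+\varrho})^{2/(1+\varrho)}.
\]
H\"older's inequality gives $\nu_j(v^{1+\varrho})\le\nu_j(v)^{1-\varrho}\nu_j(v^2)^\varrho\le e^\varrho$. Since $2\varrho/(1+\varrho)=1/b$, we obtain
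\begin{equation}\label{eq:step3}
\iint\chi\chi'\le(\varrho b)^{m/2}e^{1/b}.
\end{equation}

\paragraph{Step 4: the terms of order $\tau m$ cancel.}
By \eqref{eq:D}, \eqref{eq:step2} and \eqref{eq:step3},
\[
\int\chi^2\le\frac{(\varrho b)^{m/2}}{1-\tau m/2}\,e^{1/b}+\frac{2b^{m/2}}{7(1-\tau m/2)}\,e\tau.
\]
Recall that $\tau=1/(4m^2)$, so $\tau\le1/4$ and $\tau m/2\le1/8$. We have
\[
\varrho b=1-\frac{\tau}{1+2\tau}\le e^{-\tau+2\tau^2},\qquad\frac1{1-\tau m/2}\le e^{\tau m/2+\tau^2m^2/4}.
\]
The first fraction is thus at most $e^{5\tau^2m^2/4}=e^{5\tau/16}$, while $e^{1/b}\le e\cdot e^{-4\tau/5}$. The second fraction is at most $16e^{1/8}/49<0.38$. Hence
\[
\int\chi^2\le e\big(e^{-0.48\tau}+0.38\tau\big)\le e\,(1-0.45\tau+0.38\tau)\le e.
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:anneal}}\label{pf:anneal}
Let $w^*$ maximize $F$. The function $U-\frac c2\|\cdot-w^*\|^2$ is concave, and its supergradient at $w^*$ must vanish because $w^*$ minimizes $U$. Thus $U\le\frac c2\|\cdot-w^*\|^2$. Let $E:=\{U\le\eta\}$ and $\xi\sim\mathcal N(0,I_m)$. Since $b_J\eta\ge m$, Markov's inequality gives
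\[
\nu_J(E)\ge\operatorname{Prob}(\|\xi\|^2\le2b_J\eta)\ge\tfrac12.
\]
Define $u_J:=\mathbf 1_E/\nu_J(E)\le2$, and recursively $u_{j-1}:=(\nu_j/\nu_{j-1})\mathsf P_ju_j$. By Lemma~\ref{lem:key}, $\nu_j(u_j)=1$ and $\nu_j(u_j^2)\le e$ for all $0\le j\le J$.

Define the particle approximations
\[
\widehat Z_0:=Z_0,\qquad\widehat Z_j:=\frac{\widehat Z_{j-1}}N\sum_i\frac{\nu_j}{\nu_{j-1}}(w_{j-1}^i),\qquad\widehat\nu_j(u):=\frac{\widehat Z_j}N\sum_iu(w_j^i).
\]
Let $\mathcal F_j$ be generated by generations $0,\dots,j$, with $\mathcal F_{-1}$ trivial. Then $\widehat Z_j$ is $\mathcal F_{j-1}$-measurable. The weights satisfy $W^i=e^{(b_j-b_{j-1})F^*}(\nu_j/\nu_{j-1})(w_{j-1}^i)$, so for $j\ge1$,
\[
\EE[\widehat\nu_j(u)\mid\mathcal F_{j-1}]=\widehat\nu_{j-1}\big((\nu_j/\nu_{j-1})\mathsf P_ju\big).
\]
By induction, $\EE\widehat\nu_j(u)=\nu_j(u)$ for every bounded $u$. Moreover, $X_j:=\widehat\nu_j(u_j)$ with $X_{-1}:=1$ is a martingale. The particles of one generation are conditionally independent and identically distributed, which gives
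\[
\operatorname{Var}(X_j\mid\mathcal F_{j-1})\le\frac{\widehat Z_j}N\,\EE[\widehat\nu_j(u_j^2)\mid\mathcal F_{j-1}].
\]
Consequently
\[
X:=1+\sum_{j=0}^J\mathbf 1\{\widehat Z_j\le M\}(X_j-X_{j-1})
\]
has mean one and variance at most $eM(J+1)/N\le e/110$. By Chebyshev's inequality, $X\ge1/2$ with probability at least $0.9$.

Since $0\le b_0f\le1$, we have $A_0/e\le Z_0e^{b_0F^*}\le A_0$. Comparing the recursions for $A_j$ and $\widehat Z_j$,
\begin{equation}\label{eq:AZ}
\widehat Z_j\le A_je^{-b_jF^*}\le e\widehat Z_j\qquad(0\le j\le J).
\end{equation}

(a) Suppose $X\ge1/2$. If $\widehat Z_j>M$ for some $j$, then $\overline F\ge F^*$ by \eqref{eq:AZ}. Otherwise $X_J=X\ge1/2$. As $u_J\le2$, this forces $\widehat Z_J\ge1/4$, and again $\overline F\ge F^*$.

(b) By Markov's inequality, $\max_j\widehat Z_j\le M/e$ except with probability at most $e\sum_jZ_j/M<0.1$. Suppose this holds and $X\ge1/2$. Then \eqref{eq:AZ} gives $\overline F\le F^*+\log(4M)/b_J\le F^*+\eta$. Also $X_J=X>0$, so some particle of generation $J$ lies in $E$.\qed

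\subsection{Proof of Theorem~\ref{thm:inner}}\label{pf:inner}
Write $\eta_1=\eta/4$. We first account for the inexact values of $F$. A run makes at most $50\tau^{-2}N(J+1)$ random choices that depend on $F$, namely initial draws, selections of a parent, and Metropolis decisions. Since $0\le F-\widetilde F\le\varepsilon$, replacing $F$ by $\widetilde F$ changes the conditional law of each choice by at most $b_J\varepsilon$ in total variation. By the choice of $\varepsilon$, the exact and inexact runs can be coupled so that they have the same particles with probability at least $0.95$. On that event, their bounds $\overline F$ differ by at most $\varepsilon\le\eta_1$, and the inexact one is the smaller.

By Theorem~\ref{thm:anneal} and Lemma~\ref{lem:split}, each inexact run therefore has the following two properties.
\begin{enumerate}
\item[(i)] With probability at least $0.85$, we have $\overline F\ge F^*-\eta_1$.
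\item[(ii)] If $M\ge30\sum_{j\le J}Z_j$, then with probability at least $0.75$ we have both $\overline F\le F^*+\eta_1$ and $\Psi(y,\widetilde z(\widehat w);x)\ge F^*-2\eta_1$.
\end{enumerate}

\paragraph{Correctness.}
By (i) and Hoeffding's inequality, the median in round $M$ is below $F^*-\eta_1$ with probability at most $e^{-R/8}\le\zeta/M^2$. These probabilities sum to less than $\zeta$. If none of these events occurs, a returned point satisfies $\Psi(y,\widehat z;x)\ge F^*-4\eta_1=\Phi(y;x)-\eta$.

\paragraph{Cost.}
We have $U=\lambda'U_x^\phi$ with $\phi=f/\lambda'$. Lemma~\ref{lem:jac}(b) with $s=1/(b_j\lambda')$, together with Lemma~\ref{lem:split}(a), gives
\[
\EE_xZ_j^2\le(c/\lambda')^m\,\Gamma(r_*)\le2\Lambda^2\qquad\text{for every }j.
\]
By (ii) and Hoeffding's inequality, a round with $M\ge30\sum_{j\le J}Z_j$ fails to stop with probability at most $M^{-2}$. Apply Markov's inequality to $(\sum_jZ_j)^2$. The probability, over $x$ and the runs, of continuing beyond round $M$ is then at most
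\[
\min\{1,\ 1801(J+1)^2\Lambda^2/M^2\}.
\]
Here $J=O\big(m^2\log(B(m+\log(4M))/\eta_1)\big)$. A run computes $O(M(J+1)^2m^4)$ values of $\widetilde F$ in expectation, since each initial proposal is accepted with probability at least $1/e$. So round $M$ costs at most $M\poly(m,\log\frac{MB}{\eta\zeta})$ evaluations in expectation. The total is at most
\[
\sum_{M=2,4,8,\dots}\min\Big\{M,\frac{\Lambda^2}M\Big\}\poly\Big(m,\log\frac{MB}{\eta\zeta}\Big)\le\Lambda\cdot\poly\Big(m,\log\frac{\Lambda B}{\eta\zeta}\Big).
\]
In particular, the solver stops almost surely.\qed

\subsection{Proofs of Theorem~\ref{thm:outer} and Corollary~\ref{cor:gauss}}\label{pf:outer}
\paragraph{The gradient error.}
Projection onto $\BB(x,r)$ does not increase the distance to $z^*(y;x)$. For fixed $y$ and a fresh sample $x$, Theorems~\ref{thm:smooth}(c) and~\ref{thm:inner} thus give
\begin{equation}\label{eq:inexact}
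\EE\|\widehat\cG(y;x)-\cG(y;x)\|\le3m(L_1+r)\sqrt{\kappa\eta/\lambda_0}+2G_g\zeta\le\epsilon'.
\end{equation}
Let $\xi_i$ be the batch average of iteration $i$, computed with $\cG$ in place of $\widehat\cG$, minus its conditional mean given the earlier iterations. The $\xi_i$ are martingale differences.

For $i\ge1$ we have $\|y_i-y_{i^-}\|\le\alpha(i-i^-)$. By \eqref{eq:meanlip} and $\|\cG\|\le G_g$,
\[
\EE_x\|\cG(y_i;x)-\cG(y_{i^-};x)\|^2\le2G_g\,\epsilon\,(i-i^-).
\]
Hence $\EE\|\xi_i\|^2\le2G_g\epsilon/n$. The same bound holds for $i=0$, by the choice of $n_0$.

The chain $k,k^-,(k^-)^-,\dots,0$ has at most $q+1$ elements. The error $e_k:=v_k-\nabla g(y_k)$ is the sum of the $\xi_i$ along this chain, plus the errors caused by using $\widehat\cG$. By orthogonality and \eqref{eq:inexact},
\[
\EE\|e_k\|\le\sqrt{2(q+1)G_g\epsilon/n}+2(q+1)\epsilon'\le\frac\epsilon{20}.
\]

\paragraph{Descent.}
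By the optimality condition of the projection, $-v_k-L_gd_k\in\mathcal N_\cY(\bar y_k)$ and $\langle v_k,d_k\rangle\le-L_g\|d_k\|^2$. The gradient of $g$ is $L_g$-Lipschitz by \eqref{eq:meanlip}. Hence $\cS(\bar y_k)\le2L_g\|d_k\|+\|e_k\|$, and
\begin{align*}
g(y_{k+1})&\le g(y_k)-\frac{L_g}2\min\{\|d_k\|^2,\alpha\|d_k\|\}+\alpha\|e_k\|\\
&\le g(y_k)-\frac{L_g}{2}\Big(\alpha\|d_k\|-\frac{\alpha^2}4\Big)+\alpha\|e_k\|.
\end{align*}
Combining these inequalities,
\[
\cS(\bar y_k)\le\frac4\alpha\big(g(y_k)-g(y_{k+1})\big)+5\|e_k\|+\frac{L_g\alpha}2.
\]
Since $0\le\Phi\le B$ and $y_0$ has multiplier $\lambda_0$, we have $g(y_0)-\inf_\cY g\le B$. Averaging over $k$, the output has expected residual at most
\[
\frac{4L_gB}{K\epsilon}+\frac\epsilon4+\frac\epsilon2\le\epsilon.
\]

\paragraph{Counting.}
Since $\sum_{k=1}^{K-1}(k-k^-)=qK/2$, the number of samples is $S=n_0+nqK/2$, which has the stated order. Each sample is used in at most two calls of the inner solver, at points chosen before the sample is drawn. Theorem~\ref{thm:inner} gives the evaluation count.\qed

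\paragraph{Proof of Corollary~\ref{cor:gauss}.}
Lemma~\ref{lem:gauss} gives $\Gamma(r/m)\le e^\omega$ and
\[
\log\Gamma(r_*)\le\omega m\Big(1-\frac1\beta+\frac1m\Big).
\]
For $\beta\ge1$ we have $1-1/\beta\le2\log\frac{1+\beta}2$. Indeed, the two sides agree at $\beta=1$, and their derivatives satisfy $\beta^{-2}\le2/(1+\beta)$. Therefore $\sqrt{\Gamma(r_*)}\le e^{\omega/2}N_*^{2\omega}$. Substitute these bounds into Theorem~\ref{thm:outer}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
\paragraph{A hiding argument.}
We use the classical method of hidden bumps \citep{ny}. Let $\iota$ be a uniform random sign. Suppose that a random admissible loss has the following two properties for some number $N>0$.
\begin{enumerate}
\item[(i)] At any fixed query point, its answer differs from that of a fixed reference loss with probability at most $7/N$.
\item[(ii)] With probability at least $0.96$, we have $\cS(\theta,\lambda)\ge4\epsilon$ for every $\theta\in\Theta\setminus\{-\iota\}$.
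\end{enumerate}
Assume that the algorithm makes fewer than $N/1000$ evaluations in expectation on every admissible loss. Its run on the reference loss is independent of the random loss and of $\iota$. By (i), the real and reference runs agree through the first $\lfloor N/50\rfloor$ queries, except with probability at most $0.14$. The real run makes more than $N/50$ queries with probability at most $0.05$. The reference run returns $\theta=-\iota$ with probability at most $1/2$.

Hence $\cS\ge4\epsilon$ at the output with probability at least $1-0.14-0.05-0.5-0.04=0.27$. It follows that $\EE\,\cS>\epsilon$ for some admissible loss, which is a contradiction. It remains to construct the random losses.

\paragraph{Smooth bumps that may overlap.}
Let $H:=G^2/L$ and $\rho:=2G/L$. For a nonempty closed set $C\subset\RR^m$, define
\[
f_C(w):=\Big(H-\frac L4\dist(w,C)^2\Big)_+,\qquad\ell_C(z):=\min_w\Big\{f_C(w)+\frac L2\|w-z\|^2\Big\}.
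\]
Both functions are $G$-Lipschitz, and $0\le\ell_C\le f_C\le H$. In particular, $\ell_C$ vanishes near every point at distance greater than $\rho$ from $C$. Also $\ell_C=H$ on $C$.

The function $f_C+\frac L4\|\cdot\|^2$ is a supremum of convex functions. Hence $k:=f_C+\frac L2\|\cdot\|^2$ is $(L/2)$-strongly convex. In terms of its convex conjugate,
\[
\ell_C(z)=\frac L2\|z\|^2-k^*(Lz).
\]
The function $k^*(L\,\cdot)$ is convex with a $2L$-Lipschitz gradient. So $\ell_C$ has a Lipschitz gradient, and its Hessian lies between $-LI$ and $LI$ almost everywhere. Thus $\nabla\ell_C$ is $L$-Lipschitz. Moreover, $k^{**}=k$ gives
\[
\max_z\Big\{\ell_C(z)-\frac L2\|z-w\|^2\Big\}=f_C(w).
\]
Two applications of \eqref{eq:semigroup} now yield
\begin{equation}\label{eq:attract}
\max_z\Big\{\ell_C(z)-\frac\lambda2\|z-x\|^2\Big\}=\max_w\Big\{f_C(w)-\frac{\|w-x\|^2}{2(1/\lambda-1/L)}\Big\}\ge H\Big(1-\frac{\dist(x,C)^2}{\rho_1^2}\Big),
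\end{equation}
where $\rho_1^2:=2H(1/\lambda+1/L)=\rho^2(1+\beta)/2$. A bump is thus visible only within distance $\rho$, but it raises the robust loss up to distance $\rho_1$. The ratio of the two volumes is $N_*$.

\paragraph{Part (a).}
Let $\rho_2:=\rho_1\sqrt{m/(m+1)}$. Let $C$ be a Poisson point process of intensity $4/\operatorname{vol}\BB(0,\rho_2)$, independent of $\iota$. Take
\[
\ell(\theta,z):=a(\theta)\,\ell_C(z),\qquad a(\theta):=1-\frac{2-\iota\theta}{12(m+1)}.
\]
Assumption~\ref{ass:loss} holds with $\mathcal O=(-2,2)$. The reference loss is zero. A fixed point is within distance $\rho$ of $C$ with probability at most
\[
4(\rho/\rho_2)^m\le4\sqrt e/N_*<7/N_*.
\]
So (i) holds with $N=N_*$.

A fixed point is at distance greater than $\rho_2$ from $C$ with probability $e^{-4}$. By Fubini's theorem and Markov's inequality, the set $\{x:\dist(x,C)\le\rho_2\}$ has $\PP$-measure at least $1/2$, except with probability at most $2e^{-4}<0.04$. Suppose that it does, and let
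\[
V(a):=\EE_x\max_z\Big\{a\,\ell_C(z)-\frac\lambda2\|z-x\|^2\Big\}.
\]
This function is convex and $H$-Lipschitz, with $V(0)=0$. Its integrand is nonnegative at $a=1$, so \eqref{eq:attract} gives $V(1)\ge H/(2(m+1))$.

For $\theta\in\Theta$ we have $1-\frac1{4(m+1)}\le a(\theta)\le1$, and hence $V(a(\theta))\ge H/(4(m+1))$. By convexity, every subgradient of $V$ at $a(\theta)$ is at least $V(a(\theta))/a(\theta)\ge H/(4(m+1))$. The function $g$ is convex, since $\Psi$ is affine in $y$. The $\theta$-component of each of its subgradients therefore has sign $\iota$ and magnitude at least
\[
\frac{H}{48(m+1)^2}\ge4\epsilon.
\]
The normal cone can reduce this component only at $\theta=-\iota$. This proves (ii).

\paragraph{Part (b).}
We may assume that $\PP$ is concentrated at the origin. The reference loss is
\[
\ell_1(z):=\lambda\int_0^{\|z\|}\min\{s,(r-s)_+\}\,ds.
\]
It is $(G/2)$-Lipschitz, has a $\lambda$-Lipschitz gradient, and takes values in $[0,G^2/(4\lambda)]$. It satisfies $\ell_1(z)\le\frac\lambda2\|z\|^2$, with equality on $\BB(0,r/2)$.

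Let $C$ consist of one point drawn uniformly from $\BB(0,r/2)$, independently of $\iota$. Construct $\ell_C$ as above, with $L$ replaced by $L-\lambda$ and $G$ replaced by $4\sqrt{(L-\lambda)\epsilon}\le G/2$. This bump has height $16\epsilon\le G^2/(4\lambda)$ and radius $\rho=8\sqrt{\epsilon/(L-\lambda)}$. The loss
\[
\ell(\theta,z):=\ell_1(z)+\frac{2+\iota\theta}4\,\ell_C(z)
\]
satisfies Assumption~\ref{ass:loss} with $\mathcal O=(-2,2)$. Its inner maximum is attained on $C$, so
\[
g(\theta,\lambda)=\lambda\delta^2/2+4\epsilon(2+\iota\theta),
\]
which gives (ii). A fixed query lies within distance $\rho$ of $C$ with probability at most $(2\rho/r)^m$. Thus (i) holds with
\[
N=\Big(\frac{r}{2\rho}\Big)^m=\Big(\frac{(L-\lambda)r^2}{256\,\epsilon}\Big)^{m/2}.
\]
This completes the proof.\qed

\end{document}
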